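# The Price of Ambiguity in Multi-Way Search with Item Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Large catalogs are often searched through menus. A menu shows up to $k$ item categories, and the user picks one that contains the desired item or reports that none does. Categories overlap, so several answers can be correct. We ask how much faster the search can become when the system knows how the user chooses among them, and call the largest speedup the *price of ambiguity*. We compare optimal randomized strategies by their expected number of questions on the worst target. The user is truthful, and the choice depends only on which menu positions apply.

We determine the price at each level of the classical hierarchy of choice models. It is $\log_2\log_2 k+O(1)$ for a uniformly random user. Its maximum is $\log_2 k+O(1)$ over random utility models, $\Theta(\sqrt k)$ over regular models, and exactly $k$ over all models when $k\ge3$. For every Luce model we give a formula that is exact up to an additive constant. We also show that the algorithm `DoubleGreedy`, which knows nothing about the user, is within a factor $O(\log n)$ of the best strategy tailored to any regular user, where $n$ is the number of items.

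## 1 Introduction

Online stores often guide their customers with menus such as *Under 10 dollars*, *Under 20 dollars*, and *Under 50 dollars*. A customer who wants an 8-dollar item can truthfully click any of the three. If the customer always clicks the first entry that applies, this menu splits the catalog four ways. If the customer may click any of them, it is in the worst case a single yes-or-no question. The value of a long menu therefore depends on how the user breaks ties.

Bhamidipati, Kveton, and Muthukrishnan (2013) formalized search with such menus and proposed the approximation algorithm `DoubleGreedy`. Three users appear in their paper. Their guarantee concerns a user who may choose any applicable category. Their formal model and experiments have a user who chooses at random. A user who chooses the most applicable category is considered and set aside, to keep the interface simple. We study what these choices cost in the number of questions.

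The paper has three results. First, we find the price of ambiguity, up to an additive constant, for every user who chooses in proportion to weights on the menu positions. Even a uniformly random choice, which seems to say nothing about the target, can speed up the search by a factor of about $\log\log k$, and never by more.

Second, we find the largest price in three wider classes of users. The main case is that of *regular* users, for whom adding an option never makes another option more likely. The answer there is $\Theta(\sqrt k)$, exponentially larger than for users who follow a random ranking.

Third, we show that `DoubleGreedy` keeps a logarithmic approximation ratio, with no dependence on $k$, against strategies designed for any regular user.

## 2 Price of ambiguity

Our comparison rests on three modeling decisions. First, the system may randomize against both kinds of user, so that we measure only the value of knowing the user. Second, a menu may have empty positions, which amounts to padding it with empty categories. Without this, search in nested categories need not terminate. Third, the user's choice depends on the target only through the positions that apply. We show in Section 4 that the speedup is otherwise unbounded.

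### 2.1 Search with a choice rule

We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. An *instance* consists of items $\mathcal H=[n]$, where $n\ge2$, and categories $S_1,\dots,S_m\subseteq\mathcal H$. No two items lie in exactly the same categories. Two categories may contain the same items.

A *question* $\mathcal A=(A_1,\dots,A_k)$ has $k$ *slots*. Each slot is empty or holds a category, and no category is shown twice. For a target $o$, the *applicable* slots are
$$X=\{j\in[k]:o\in A_j\}.$$
The user answers *Other* if $X=\emptyset$, and some $j\in X$ otherwise. The *version space* starts as $\mathcal H$. The answer $j$ intersects it with $A_j$, and the answer *Other* removes $\bigcup_jA_j$ from it. The search ends when one item remains.

A *choice rule* $\rho$ assigns a distribution $\rho(\cdot\mid X)$ on $X$ to each nonempty $X\subseteq[k]$. A user who follows $\rho$ makes a fresh draw from it at every question. We consider three classes of rules, each contained in the next (Luce 1959; Block and Marschak 1960).

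- A *Luce rule* has positive weights $w_j$, and $\rho(j\mid X)=w_j/\sum_{i\in X}w_i$. Equal weights give the *uniform rule*.
- A *random utility rule* draws an ordering of the slots from a fixed distribution and returns the first slot of $X$.
- A *regular rule* satisfies $\rho(j\mid X)\ge\rho(j\mid Y)$ whenever $j\in X\subseteq Y$.

The *cost* of a randomized strategy is its expected number of questions on the worst target. Let $\mathsf R_\rho$ be the optimal cost when the user follows $\rho$. Let $\mathsf R$ be the optimal cost against the worst truthful user. Then $\mathsf R_\rho\le\mathsf R\le\mathsf{OPT}_k$, where $\mathsf{OPT}_k$ is the deterministic worst-case optimum. The *price of ambiguity* is
$$\operatorname{price}(\rho)=\sup_{\text{instances}}\ \mathsf R/\mathsf R_\rho\ \ge 1 .$$

## 3 Algorithms

Our upper bounds run a strategy designed for $\rho$ and *simulate* each of its questions by several questions to an arbitrary truthful user. The simulated answer must have the distribution prescribed by $\rho$. In addition, the real answers must eliminate every item that the simulated answer eliminates. The real search then ends no later than the simulated one.

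To *test* a collection of at most $k$ categories, or the slots holding them, is to show only those categories. The test is *positive* if the answer is not *Other*. Its result does not depend on how the user breaks ties.

For a Luce rule, number the slots so that $w_1\le\dots\le w_k$, and let
$$W_j=w_1+\dots+w_j,\qquad \Lambda=\sum_{j=1}^k\frac{w_j}{W_j}.\tag{1}$$
Put $i_0=0$ and $i_1=1$. For $\ell\ge1$, let $i_{\ell+1}$ be the least $i$ with $W_i\ge2W_{i_\ell}$. Let $i_L$ be the last index so defined, and put $i_{L+1}=k+1$. The *scales* of the rule are $V_\ell=W_{i_\ell}$ for $\ell\in[L]$, and we set $V_0=0$. Algorithm 1 gives every slot a random clock and locates the earliest applicable clock by binary search over the scales.

---

**Algorithm 1** Simulation of a Luce rule.

**Inputs:** question $\mathcal A$, weights $w$

1. Draw independent exponential clocks $E_j$ with rates $w_j$.
2. Let $P_0=[k]$ and $P_\ell=\{j:E_j\le1/V_\ell\}$ for $\ell\in[L]$.
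3. By binary search, find the largest $\ell$ such that $P_\ell$ tests positive. If there is none, return *Other*.
4. Let $j$ be the slot chosen by the user in the test of $P_\ell$.
5. While $\{i:E_i<E_j\}$ tests positive, replace $j$ by the chosen slot.

**Output:** slot $j$

---

A regular rule need not come from any ordering, so binary search is unavailable. Algorithm 2 instead assumes a prior $\pi$ on the target. It makes informative tests until every category is nearly certain to apply or nearly certain not to. It then guesses $X$, draws an answer for the guess, and pays for learning $X$ only when that answer cannot be used.

---

**Algorithm 2** Simulation of a regular rule.

**Inputs:** question $\mathcal A$, rule $\rho$, threshold $p=1/\sqrt{k+1}$, posterior $\mu$ given the prior $\pi$ and all earlier tests

1. While some test is positive with $\mu$-probability in $[p,1-p]$, make it and update $\mu$.
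2. Let $Y=\{j:\mu(A_j)>1-p\}$.
3. Test the slots outside $Y$. If $Y\ne\emptyset$, draw $j\sim\rho(\cdot\mid Y)$ and test slot $j$.
4. If the first test was negative, return *Other* when $Y=\emptyset$, and return $j$ when slot $j$ tested positive.
5. Find $X$ by testing every slot separately.
6. If $X=\emptyset$, return *Other*. If $X\not\subseteq Y$, return a draw from $\rho(\cdot\mid X)$.
7. Draw $i\in X$ with probability proportional to $\rho(i\mid X)-\rho(i\mid Y)$.

**Output:** slot $i$

---

Both algorithms return a slot only after the user has chosen its category. They return *Other* only after every slot has been part of a negative test. So the second requirement on a simulation holds.

## 4 Analysis

The following theorem gives the price for all four classes of rules.

**Theorem 1.** *Let $k\ge3$.*

*(a) Every Luce rule satisfies $\log\Lambda-4\le\operatorname{price}(\rho)\le\log\Lambda+8$. In particular, the uniform rule has price $\log\log k+O(1)$. No choice rule has a smaller price than the uniform rule.*

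*(b) Every random utility rule has price at most $\lceil\log(k+1)\rceil$, and one has price at least $\log(k+1)$.*

*(c) Every regular rule has price at most $4\sqrt{k+1}+2$, and one has price $\Omega(\sqrt k)$.*

*(d) Every choice rule has price at most $k$, and one has price exactly $k$.*

We begin with parts (b) and (d), which are elementary, and then treat Luce rules and regular rules.

Two lower bounds use the *chain*, the instance with categories $S_c=[c]$ for $c\in[n]$. If the user always chooses the largest applicable category, each question on the chain has at most two possible answers. A binary tree with $n$ leaves has average depth at least $\log n$. Therefore
$$\mathsf R\ge\log n\quad\text{on the chain.}\tag{2}$$

**Proposition 1.** *Parts (b) and (d) of Theorem 1 hold.*

**Proof:** For a random utility rule, draw the ordering and find its shortest positive prefix by binary search. There are $k+1$ outcomes, including *Other*, so $\lceil\log(k+1)\rceil$ tests suffice. Either the whole menu tests negative, or the shortest positive prefix is tested and the user must choose its last slot.

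If the user always chooses the first applicable slot, then $k$ categories of the chain in increasing order give a $(k+1)$-way split. The system knows $o$ after $\lceil\log n/\log(k+1)\rceil$ questions, and ends the search by testing $S_o$ and $S_{o-1}$, where $S_0=\emptyset$. With (2) and $n\to\infty$, this proves (b).

Any rule can be simulated by testing the $k$ slots separately. For the matching bound, take the categories $\mathcal H\setminus\{i\}$ for $i\in[n]$, with $n$ divisible by $k$. Against a user who chooses the first applicable slot, a question eliminates only one item, unless its first category omits the target. For fixed coins of the system, at most $t$ targets are therefore found within $t\le n-2$ questions. Hence $\mathsf R\ge(n-1)/2$.

Now let $\rho$ return slot 1 if $X=[k]$, and $\max X$ otherwise. A full menu then receives answer 1 exactly when none of its categories omits the target. The system shows $n/k$ disjoint full menus in random order, and tests separately the slots of the one that receives another answer. So $\mathsf R_\rho\le(n/k+1)/2+k$, and $n\to\infty$ proves (d). ■

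The last instance also settles the case of a user who chooses the most applicable category under a known distance. Suppose the user prefers the category $\mathcal H\setminus\{i\}$ with $i$ farthest from $o$. Showing the categories for $i$ and $i+1$ reveals whether $o\le i$, so $\lceil\log n\rceil+1$ questions suffice. Preferences that depend on the target can thus give an unbounded speedup with only two slots.

### 4.1 Luce rules

Let $B_\ell=\{i_{\ell-1}+1,\dots,i_\ell\}$ for $\ell\in[L]$. We first relate $\Lambda$ to the number of scales:
$$(L+1)/2\le\Lambda\le(1+\ln2)L.\tag{3}$$
For the left inequality, $B_1$ contributes 1 to the sum in (1), and each later $B_\ell$ contributes at least $(V_\ell-V_{\ell-1})/V_\ell\ge1/2$. For the right one, each index $i_\ell$ contributes at most 1. The indices $i_\ell<j<i_{\ell+1}$ together contribute at most $\sum_j\ln(W_j/W_{j-1})\le\ln2$.

**Proposition 2.** *Algorithm 1 simulates a Luce rule with at most $\log\Lambda+8$ questions in expectation, for every target and every truthful user.*

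**Proof:** The binary search has $L+2$ outcomes. By (3), it takes at most $\lceil\log(L+2)\rceil\le\log(L+1)+1\le\log\Lambda+2$ questions.

Suppose that $X\ne\emptyset$. The output is the slot of $X$ with the earliest clock, which has the Luce distribution. Line 5 asks at most $\nu=|P_\ell\cap X|$ questions, so it remains to show that $\mathbb E\nu\le6$.

Condition on $\tau=\min_{j\in X}E_j$ and on the slot that attains it. This determines $\ell$. For every other $j\in X$, the variable $E_j-\tau$ is exponential with rate $w_j$. So $j\in P_\ell$ has conditional probability at most $w_j/\max\{w_j,V_\ell\}$.

These bounds sum to at most 2 over $j<i_{\ell+1}$. Indeed, there is no such $j$ when $\ell=0$, and otherwise their total weight is below $2V_\ell$. If $j\ge i_{\ell+1}$, then $\ell<L$ and $\tau>1/V_{\ell+1}$. Since the weights are sorted,
$$V_{\ell+1}\le2V_\ell+w_j\le3\max\{w_j,V_\ell\},$$
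and the probability is at most $3w_j\tau$. Finally $\mathbb E\tau=1/\sum_{j\in X}w_j$, so $\mathbb E\nu\le1+2+3$. ■

The lower bound shows that the binary search over scales cannot be avoided. We fill each $B_\ell$ with nearly identical categories of the chain, giving more total weight to smaller categories. A random choice then tends to fall in one of the last few groups that apply, and acts as a noisy $L$-way comparison.

**Proposition 3.** *Fix a Luce rule with $L\ge10$. On the chain, as $n\to\infty$,*
$$\mathsf R_\rho\le(1+o(1))\frac{\log n}{\log(L/9)}.$$

**Proof:** Let $\delta=1/((k+1)L)$. Every item $x$ has a score $s(x)$, initially 1, and $Z$ denotes the total score. The strategy keeps a waiting list and proceeds in steps. A step with $Z=0$ does nothing. If some item has $s(x)>\delta Z$, the step puts one such item on the list and sets its score to zero.

Otherwise the step asks a question. Arrange the items of positive score from largest to smallest. Cut them into consecutive groups $I_1,\dots,I_L$, ending $I_\ell$ where the running score first reaches $\ell Z/L$. Each group has score between $k\delta Z$ and $(k+2)\delta Z$, and hence at least $k$ items. Fill the slots of $B_\ell$ with the categories $S_c$ of the $|B_\ell|$ largest items $c\in I_\ell$, and leave the slots after $i_L$ empty. If the answer lies in $B_r$, multiply the scores in $I_\ell$ by $(2/3)^{\ell-r}$ for $\ell\ge r$, and by 0 for $\ell<r$. Ignore the answer *Other*.

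After every $b=\lceil\sqrt{\log n}\rceil$ steps, the strategy checks the list and empties it. The check finds the smallest listed $x\ge o$, if any, by binary search with single categories, and tests $S_x$ and $S_{x-1}$. This takes $O(\log b)$ questions and ends the search if $o$ is listed.

Consider the steps before $o$ is listed, and let $\Phi=\log(Z/s(o))$. Suppose that a step asks a question and $o\in I_\ell$. All slots of $B_1,\dots,B_{\ell-1}$ apply, at least one slot of $B_\ell$ applies, and no later slot does. So $r\le\ell$, and $s(o)$ stays positive. For $1\le d<\ell$,
$$\Pr[r\le\ell-d]\le V_{\ell-d}/V_{\ell-1}\le2^{1-d}.$$
Hence $\mathbb E[\ell-r]\le2$, and $\log s(o)$ drops by at most $\log(9/4)$ in expectation. The new total score is at most $3(k+2)\delta Z\le4Z/L$. So $\Phi$ drops by at least $\log(L/9)$ in conditional expectation. A step that lists another item lowers $\Phi$ by at least $\delta$.

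Let $Q$ and $Q'$ count these two kinds of steps. The potential starts at $\log n$ and is nonnegative. Summing the expected drops up to a finite time, and letting that time grow, gives
$$\log(L/9)\,\mathbb EQ+\delta\,\mathbb EQ'\le\log n.$$
In particular, $o$ is listed after $O(\log n)$ steps in expectation. The checks, and the at most $b$ steps after $o$ is listed, add $O((\log n)(\log b)/b+b)=o(\log n)$ questions. ■

### 4.2 Regular rules

The analysis of Algorithm 2 balances two costs. Line 1 costs $O(1/p)$ tests per simulated question on average over the whole search, because the target has limited entropy. Line 5 costs $k$ tests but is reached with probability $O(p)$.

**Proposition 4.** *For every regular rule and every instance, $\mathsf R\le(4\sqrt{k+1}+2)\,\mathsf R_\rho$.*

**Proof:** By Proposition 1 we may assume that $k\ge8$, so $p\le1/3$. Fix a strategy of finite cost $T$ against $\rho$ and a prior $\pi$ of full support. Simulate each question by Algorithm 2.

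First, the simulation is exact for every target. This is immediate if $X=\emptyset$ or $X\not\subseteq Y$. Otherwise line 4 returns $i\in X$ with probability $\rho(i\mid Y)$. Line 7 is reached with the remaining probability
$$1-\sum_{i\in X}\rho(i\mid Y)=\sum_{i\in X}\big(\rho(i\mid X)-\rho(i\mid Y)\big),$$
and each term on the right is nonnegative by regularity. So $i$ is returned with total probability $\rho(i\mid X)$. In particular, at most $T$ questions are simulated in expectation.

Second, we count the tests outside line 1. Given the coins and test results so far, the target has distribution $\mu$. After line 1, each category outside $Y$ has mass below $p$. So does their union. To see this, add them one at a time. Each new union has mass below $2p\le1-p$ and is itself a test, so its mass must be below $p$. Hence the first test in line 3 is positive with probability below $p$. The second is negative with probability below $p$. The expected number of tests outside line 1 is therefore at most $(2+2pk)T$.

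Third, we count the tests in line 1. Let $\operatorname{Ent}(\pi)$ be the entropy of the prior. For fixed coins of the original strategy, its complete answer sequences form a prefix-free set over $k+1$ letters, and each determines the target. Shannon's source coding bound gives
$$\operatorname{Ent}(\pi)\le T\log(k+1).$$
For fixed coins of the whole simulation, the test results are a function of the target, so their entropy is at most $\operatorname{Ent}(\pi)$. Each test in line 1 has conditional entropy at least $p\log(1/p)=\frac p2\log(k+1)$. By the chain rule, there are at most $2T/p$ such tests in expectation.

The total is at most $(4\sqrt{k+1}+2)T$. Fixing the coins gives a deterministic tree of tests that identifies every item within this average cost under $\pi$. After redundant tests are removed there are finitely many such trees, so the bound extends to all priors by continuity. The minimax theorem yields a distribution over trees that meets the bound for every target. It works against every truthful user, since only test results are used. ■

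For the lower bound, we hide an address in tables that are slow to read. A suitable regular user occasionally reveals a global property of a table, and thereby one bit of the address. Once the address is known, a second family of categories ends the search quickly.

**Proposition 5.** *There is a regular rule on $k$ slots with price $\Omega(\sqrt k)$.*

**Proof:** Let $K=k-2$ and $q=\lfloor\sqrt{K/2}\rfloor$. Since every price is at least 1, we may assume that $q\ge2000$.

*The code.* Let $d=\lfloor q/10\rfloor$. We need a linear code $C\subseteq\mathbb F_2^q$ and a vector $v$ with two properties:

1. Any $d$ coordinates of a uniform word of $C$ are independent and uniform.
2. The vector $v$ has Hamming distance more than $q/10$ from $C$.

A Hamming ball of radius $d$ has at most $2^{0.47q}$ points. For $r=\lfloor0.47q\rfloor+1$, we can therefore choose $\gamma_1,\dots,\gamma_q\in\mathbb F_2^r$ so that none is a sum of fewer than $d$ earlier ones. Any $d$ of them are linearly independent, so $C=\{(\langle\gamma_a,z\rangle)_{a\in[q]}:z\in\mathbb F_2^r\}$ has the first property. The balls of radius $d$ around $C$ cover at most $2^{0.94q+1}<2^q$ points, which leaves a choice for $v$.

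*The rule.* Call the slots in $[K]$ *data slots* and the other two *signal slots*. One signal slot is the *alarm*. Label $2q^2$ data slots by the triples $(a,x,\beta)\in[q]\times[q]\times\mathbb F_2$, and call the remaining data slots *spare*. For $u\in[q]^q$ and $c\in\mathbb F_2^q$, let $M(u,c)$ consist of the spare slots and the $q$ slots $(a,u_a,c_a)$. For $M\subseteq[K]$, define
$$\psi(M)=\min_{u\in[q]^q,\ c\in C}|M\setminus M(u,c)|.$$
Both $\psi(M)$ and $|M|-\psi(M)=\max_{u,\,c\in C}|M\cap M(u,c)|$ are nonnegative and nondecreasing in $M$. By the second property of the code,
$$\psi(M(u,c))=0\ \text{ if }c\in C,\qquad\psi(M(u,c))\ge q/10\ \text{ if }c\in C+v.\tag{4}$$

If $X$ contains no signal slot, $\rho(\cdot\mid X)$ is uniform. Otherwise let $M=[K]\setminus X$. Each data slot in $X$ gets probability $1/K$, which leaves $|M|/K$ for the signal slots. If only one of them is in $X$, it gets all of this. If both are, the alarm gets $\psi(M)/K$ and the other gets the rest.

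This rule is regular. As $X$ grows, the probability of a data slot is $1/|X|\ge1/K$ until a signal slot enters, and $1/K$ afterwards. The probability of a signal slot does not increase when $M$ shrinks or when the other signal slot enters.

*The instance.* Let $G=\lceil6\log k\rceil$. An item consists of an *address* $y\in\mathbb F_2^G$ and $G$ *tables* $(u^g,c^g)$, where $u^g\in[q]^q$ and $c^g\in C+y_gv$. Row $a$ of table $g$ holds the *position* $u^g_a$ and the *bit* $c^g_a$. There are two *universal* categories, which contain all items. For all values of their parameters, there are also the categories
$$\begin{aligned}N(g,a,x,\beta)&=\{\text{items with }(u^g_a,c^g_a)\ne(x,\beta)\},\\ D(z,g,a,x,\beta)&=\{\text{items with }y=z\text{ and }(u^g_a,c^g_a)=(x,\beta)\}.\end{aligned}$$
The $D$-categories distinguish all items.

*The cost against $\rho$.* For a table $g$ and $\theta\in\mathbb F_2$, put the universal categories in the signal slots and $N(g,a,x,\beta+\theta v_a)$ in slot $(a,x,\beta)$. Leave the spare slots empty. The inapplicable data slots are exactly $M(u^g,c^g+\theta v)$. By (4), the alarm is never chosen if $\theta=y_g$. It is chosen with probability at least $q/(10K)$ otherwise.

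Alternating between the two values of $\theta$ thus determines $y_g$ in at most $20K/q$ questions in expectation. Once $y$ is known, one question with the $2q$ categories $D(y,g,a,\cdot,\cdot)$ fixes a row. After $Gq$ such questions the version space is a single item. So
$$\mathsf R_\rho\le G(20K/q+q)=O(Gq).\tag{5}$$

*The cost against an arbitrary user.* Let the user choose the first universal category if one is shown, otherwise the first applicable $N$-category, and otherwise the first applicable $D$-category. Fix the coins of a strategy and draw the target uniformly. Let $t=\lfloor Gq^2/1000\rfloor$. Consider the *blind run*, in which the user behaves as if no $D$-category applied. It stops after $t$ questions, or earlier if at most one item remains in the version space.

An observer can produce the answers of this run as follows. If no universal category is shown, the observer scans the $N$-categories in order until one applies. All rows are initially *closed*. On reaching $N(g,a,x,\beta)$ with a closed row, the observer *probes* whether $u^g_a=x$. A *hit* opens the row and also reveals its bit. A *miss* means that the category applies, and ends the scan. Categories of open rows need no probe. So there are at most $t$ misses and at most $t+Gq$ probes.

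Any record of the observer is a conjunction of conditions on single positions and single bits. Given the record, the position in a closed row is therefore uniform among the values not yet missed. A probe of a row with fewer than $q/2$ earlier misses hits with probability at most $2/q$. At most $2t/q$ rows ever receive $q/2$ or more misses. Hence the expected number of open rows is at most
$$\frac2q(t+Gq)+\frac{2t}q\le\frac{Gq}{200}.$$

By Markov's inequality, with probability at least $9/10$ fewer than $Gq/20$ rows are open. Then at least $G/2$ tables have at most $d$ open rows. The tables are independent, and positions are independent of bits. By the first property of the code, the address bits of these $G/2$ tables are still independent and uniform given the record. So every address has conditional probability at most $2^{-G/2}\le k^{-3}$.

Say that the blind run *names* the addresses of all $D$-categories that it shows, and the address of its final item if exactly one remains. These at most $kt+1$ addresses are determined by the record, and $(kt+1)k^{-3}<1/10$. So with probability at least $4/5$ the true address is not named. In that event the real run coincides with the blind run and has not ended after $t$ questions. Therefore $\mathsf R\ge4t/5=\Omega(Gq^2)$. With (5), the price is $\Omega(q)$. ■

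We can now assemble Theorem 1.

**Proof:** Parts (b) and (d) are Proposition 1, and part (c) is Propositions 4 and 5. The upper bound in (a) is Proposition 2. Proposition 3 and (2) give $\operatorname{price}(\rho)\ge\log(L/9)$, which is trivial for $L\le9$. By (3), this is at least $\log\Lambda-4$. For the uniform rule, $\Lambda=\sum_j1/j=\ln k+O(1)$.

Finally, suppose that the system permutes the contents of the slots uniformly at random before each question. Under any choice rule, the chosen category is then uniform among the applicable ones. So $\mathsf R_\rho$ is at most the optimal cost for the uniform rule on every instance. ■

### 4.3 Guarantee for `DoubleGreedy`

For a version space $U$, let $f_U(\mathcal A)$ be the minimum of the numbers $|U\setminus A_j|$ and $|U\cap\bigcup_jA_j|$. Every answer to $\mathcal A$ eliminates at least this many items. `DoubleGreedy` always asks a question whose value $f_U$ is at least $1-1/e$ times the maximum (Bhamidipati, Kveton, and Muthukrishnan 2013, Proposition 3). Its known guarantee is $O(\mathsf{OPT}_k\log n)$ questions. By Theorem 1, $\mathsf{OPT}_k$ can exceed $\mathsf R_\rho$ by a factor $\Omega(\sqrt k)$ for a regular rule. This factor nevertheless does not enter the approximation ratio.

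**Theorem 2.** *Let $\rho$ be any regular rule. Against every truthful user, `DoubleGreedy` finds the target in at most $\lceil13\,\mathsf R_\rho\ln n\rceil$ questions.*

**Proof:** Let $|U|\ge2$ and $F=\max_{\mathcal A}f_U(\mathcal A)\ge1$. We claim that
$$F\ge\frac{|U|-1}{8\mathsf R_\rho}.\tag{6}$$
Since $\mathsf R_\rho\ge1$, we may assume that $F<|U|/2$. Every category then either contains at most $F$ items of $U$, and is called *light*, or omits at most $F$ of them. The light categories in a question together cover at most $F$ items of $U$. Otherwise they would form a question with $f_U>F$.

Fix the coins of a strategy. In a *fictitious run*, answer each question by a draw from $\rho(\cdot\mid Y)$, where $Y$ is the set of slots holding categories that are not light. Answer *Other* if $Y=\emptyset$. A round *exposes* the items of $U$ that lie in a light category shown or outside the category chosen. It exposes at most $2F$ items, and unexposed items stay in the version space.

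If a round with answer $j$ does not expose $o$, then $j\in X\subseteq Y$ for the target $o$, and so $\rho(j\mid X)\ge\rho(j\mid Y)$. If a round with answer *Other* does not expose $o$, then $X=\emptyset$. Thus every transcript that does not expose $o$ is at least as likely in the real run with target $o$ as in the fictitious run.

A run cannot end while two items are unexposed. For a uniform target in $U$, the real run therefore lasts more than $t$ rounds with probability at least $(|U|-1-2Ft)/|U|$. Summing the positive parts over $t\ge0$, and comparing with the integral, gives
$$\mathsf R_\rho\ge\frac{(|U|-1)^2}{4F|U|}\ge\frac{|U|-1}{8F},$$
which is (6).

Each question of `DoubleGreedy` thus multiplies $|U|-1$ by at most $1-(1-1/e)/(8\mathsf R_\rho)\le\exp(-1/(13\mathsf R_\rho))$. After the stated number of questions, $|U|-1<1$. ■

Regularity cannot be dropped. For the last rule and instance of Proposition 1 with $n=k^2$, we have $\mathsf R/\mathsf R_\rho=\Omega(\sqrt n)$.

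## 5 Related work

The search model and `DoubleGreedy` are due to Bhamidipati, Kveton, and Muthukrishnan (2013). Minimal interaction search was studied further by Kveton and Berkovsky (2016). We know of no earlier comparison of optimal costs across choice rules in this model.

The closest question arises in learning from equivalence queries. Angluin and Dohrn (2017) showed that random counterexamples can be far more useful than adversarial ones. Braverman et al. (2026) proved tight bounds for symmetric counterexample generators. Their random and order-induced generators correspond to our Luce and random utility rules. In that setting the learner cannot freely restrict the set from which a counterexample is drawn, and the gap is already linear for uniform counterexamples. Our system can show any part of a menu, which leads to four different rates.

Binary search over exponentially spaced scales goes back to approximate counting (Stockmeyer 1983) and contention resolution (Willard 1986). Our upper bound for the uniform rule is essentially that idea. Ron and Tsur (2014) compared group tests with uniformly random witnesses for estimating the size of a hidden set. Chakraborty et al. (2023) showed that with unrestricted queries such witnesses give almost no speedup for this task. Theorem 1(a) shows that in search they can save the entire $\log\log k$ factor, and it extends both bounds to arbitrary weights.

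Several other techniques are borrowed. Proposition 3 uses multiplicative weights and sets heavy items aside, as in noisy binary search (Emamjomeh-Zadeh, Kempe, and Singhal 2016; Dereniowski, Łukasiewicz, and Uznański 2021). Charging unbalanced tests to the entropy of the target, as in Proposition 4, appears in the simulation of quantum learners by Arunachalam et al. (2021). The hidden address in Proposition 5 follows the cheat sheets of Aaronson, Ben-David, and Kothari (2016), and its code is the standard Gilbert–Varshamov construction. Inequality (6) extends a standard lower bound for membership queries (see Servedio and Gortler 2004).

## 6 Conclusions

We studied how much a menu-based search loses by allowing the user to choose any applicable category. For randomized strategies and a known rule on the applicable slots, the largest loss grows as $\log\log k$ for the uniform user, $\log k$ for random utility users, $\sqrt k$ for regular users, and $k$ in general. `DoubleGreedy` stays within a logarithmic factor of the optimum for all regular users at once.

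Our bounds count questions only. The strategy of Proposition 4 comes from the minimax theorem, and we do not claim that it can be computed efficiently. The lower bounds of Propositions 3 and 5 are asymptotic in nature and say little about menus that fit on a phone. It remains open whether the price of each individual random utility rule has a formula like the one for Luce rules.
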